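# Near-Optimal Joint Routing and Scheduling with Polylogarithmic Buffers in Single-Gateway Millimeter-Wave Networks with Bounded Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal throughput of an interference-free millimeter-wave (mmWave) backhaul network is given by a linear program over matchings, provided that slots may have any length and relays may queue data. We determine, up to a polynomial, how much queueing is needed to approach this optimum with slots of equal length.

Consider a network with one gateway and $W$ base stations, in which the node degree, the number of RF chains per node and the ratio of link capacities are bounded. The topology is otherwise arbitrary. We prove that a $1-\varepsilon$ fraction of any feasible throughput vector can be achieved while every relay stores only $O(\log^4(W/\varepsilon))$ slots' worth of data. The earlier guarantees known to us for general topologies are polynomial in $\min(W,1/\varepsilon)$. We also prove that buffers of size $\Omega(\log\min(W,1/\varepsilon))$ can be necessary, even on a line. This lower bound is tight for bipartite networks when $\varepsilon\ge 1/W$.

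The upper bound combines two results. First, the heavily used part of a near-optimal routing of least total airtime has logarithmic width. Second, in a graph with $m$ edges and width $k$, every point of the perfect matching polytope can be followed forever by a sequence of perfect matchings, with error $O(k^2\log^2 m)$ on each edge.

## I. Introduction

In a self-backhauled mmWave network, a gateway (eNB) feeds many small base stations (mmBSs) over several wireless hops. Narrow beams suppress most interference, so the main restriction on simultaneous links is the number of RF chains at each node. Yuan, Lin, Widmer and Hollick [1] showed that optimal joint routing and scheduling in this model is a linear program over matchings. They obtained this tractability through two relaxations: slots may have any length, and data may wait at a relay until its next link is active.

A deployed network has a common slot clock, and it pays for waiting data in memory and latency. The linear program is therefore a useful benchmark only if it can be approached with equal slots and short queues. The direct approach rounds the optimum to a frame of $T$ slots. It loses a fraction of order $1/T$ of the throughput and stores a frame's worth of data, so halving the loss doubles the buffers.

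We show that the true tradeoff is exponentially better. For networks with one gateway and bounded degree, RF chain numbers and capacity ratio, we prove the following.

- On every topology, buffers of size $O(\log^4(W/\varepsilon))$ suffice for a throughput loss of $\varepsilon$ (Theorem 2).
- On a suitable line, every schedule with loss $\varepsilon$ needs buffers of size $\Omega(\log\min(W,1/\varepsilon))$ (Theorem 3).
- If the network is bipartite, or all RF chain numbers are even, then $O(\log(2/\varepsilon))$ suffices (Theorem 4).

In particular, for a loss of $1/W$, the worst-case buffer size lies between $\log W$ and $\log^4W$, up to constant factors.

The difficulty in the first result comes from odd cycles. A bipartite frame can be split into two nearly identical half-frames without losing a slot, but a general frame cannot. We get around this by using the freedom of routing. When the required throughput is reduced slightly and the total airtime is minimized, the busy part of the network has a linear layout with separators of logarithmic size. A separator of size $k$ has $2^k$ states, which is still too many. An algebraic argument shows that a schedule needs only polynomially many of them.

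Sec. II reviews earlier work and Sec. III describes the model. Sec. IV relates buffers to the regularity of a schedule. Sec. V schedules graphs of small width, and Sec. VI proves the main theorem. Sec. VII gives the lower bound and the tight case. Sec. VIII concludes.

## II. Related Work

Hajek and Sasaki [2] solved link scheduling with arbitrary slot lengths using Edmonds' matching polytope [3]. Yuan et al. [1] solved maximum throughput fair scheduling (MTFS) with at most $W+1$ slots of unequal length. They also gave an equal-slot algorithm whose guarantee tends to $2/3$. Their later paper [4] treats interference and half-duplex radios under the same two relaxations. Simple schedules for half-duplex lines, again with arbitrary slot lengths, are given in [5].

Known tools convert these solutions to equal slots in two ways.

- One can interleave the $W+1$ matchings evenly, as in the switch scheduler of Chang, Chen and Huang [6]. This loses no throughput and needs buffers of size $O(W)$.
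- One can round the link times and apply the Goldberg–Seymour theorem [7], [8]. For bounded degree, this gives loss $\varepsilon$ with buffers of size $O(1/\varepsilon)$.

Reordering a frame at random or by vector balancing [9] replaces these bounds by roughly their square roots. Neely [10] obtained delay logarithmic in $1/\varepsilon$ for a fixed stochastic network, with constants that depend on the network. That dependence is the question here. For bipartite graphs, logarithmic regularity follows from Euler partitions [11], as in Szymanski's recursive switch scheduler [12]. Theorem 4 is an application of that known method.

Our proofs borrow several other ideas. The top-down rule in Sec. V is a rotor construction in the sense of Holroyd and Propp [13], driven by Tijdeman's sequences [14]. The fact that the Pfaffians of a graph with $k$ terminals depend on only $O(k^2)$ parameters underlies Valiant's matchgates [15]. The lower bound is a reduction to Schmidt's theorem on irregularities of distribution [16]. To our knowledge, Lemmas 2 and 3 and Theorems 1–3 are new.

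## III. System Model

We use the interference-free downlink model of [1], including its extension to multiple RF chains. The network is a loopless directed graph $G=(\mathcal V,\mathcal E)$ with one eNB and $W$ mmBSs. Let $\delta(v)$ be the set of links entering or leaving $v$. The network has three parameters:

- every node $v$, including the eNB, has $1\le R_v\le R$ RF chains;
- every node has $|\delta(v)|\le\Delta$;
- one stream on link $e$ carries up to $c_e\in[1,\rho]$ units of data per slot.

A *configuration* is a vector $\boldsymbol m\in\mathbb Z_{\ge0}^{\mathcal E}$ of stream counts with $\sum_{e\in\delta(v)}m_e\le R_v$ for all $v$. If all $R_v=1$, configurations are matchings. Let $P$ be the convex hull of all configurations. Decreasing a coordinate of a point of $P$, while keeping it nonnegative, gives another point of $P$.

A *flow for* a vector $\boldsymbol h\ge\boldsymbol 0$ is a vector $\boldsymbol\varphi\in\mathbb R_{\ge0}^{\mathcal E}$ with net inflow $h_v$ at every mmBS $v$. We call $\boldsymbol h$ *feasible* if $(c_ex_e)_{e\in\mathcal E}$ is a flow for $\boldsymbol h$ for some link time vector $\boldsymbol x\in P$. The throughput vector of an MTFS solution is feasible. The max-min throughput $\theta^*$ is the largest $\theta$ for which $\theta\boldsymbol 1$ is feasible.

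**Definition 1 (Slotted Schedule).** A slotted schedule specifies, for every slot $t=1,2,\dots$, a configuration $\boldsymbol m(t)$ and the data sent on each link $e$, which is at most $c_em_e(t)$. Data is divisible, and the eNB has an unlimited supply for every destination. An mmBS starts empty and can send only data that it received in earlier slots.

(i) The *throughput* of $v$ is the lower limit, as $t\to\infty$, of the amount of its own data that $v$ has received by slot $t$, divided by $t$.

(ii) The schedule has *buffer size* at most $B$ if no mmBS ever holds more than $B$ units for other nodes at the end of a slot.

Logarithms are to base 2.

## IV. Preliminary: Lag and Buffer Size

**Definition 2 (Lag).** A sequence of configurations follows $\boldsymbol x$ with *lag* $\lambda_e$ on link $e$ if
$$\Bigl|\sum_{s=1}^t m_e(s)-tx_e\Bigr|\le\lambda_e\qquad\text{for all }t.$$

**Lemma 1.** *Let $\boldsymbol x\in P$, and let $\boldsymbol\varphi$ be a flow for $\boldsymbol h$ with $\varphi_e\le c_ex_e$. If a sequence of configurations follows $\boldsymbol x$ with lags $\lambda_e$, then it supports throughput $\boldsymbol h$ while each mmBS $v$ stores at most*
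$$2\rho\Bigl(R+\sum_{e\in\delta(v)}\lambda_e\Bigr).$$

*Proof.* Decompose $\boldsymbol\varphi$ into simple paths from the eNB, discarding cycles. A path of rate $r$ receives $r/x_e$ units in every active stream of each of its links $e$. These shares sum to at most $\varphi_e/x_e\le c_e$.

Suppose that the path enters $v$ on $e$ and leaves on $e'$. Put $\tau=1+\lambda_e/x_e+\lambda_{e'}/x_{e'}$. Start its queue at $v$ with $r\tau$ units of placeholder data, which stand for unused transmission opportunities.

By the end of slot $t-1$, the queue has received at least $r(t-1-\lambda_e/x_e)$ units. By the end of slot $t$, it has been asked for at most $r(t+\lambda_{e'}/x_{e'})$ units. Hence it never runs short. The opposite two estimates show that it never exceeds $2r\tau$.

The total amount of placeholder data is finite, so the path delivers real data at rate $r$. Finally, sum over the paths through $v$. For each link $e$, the shares $r/x_e$ sum to at most $\rho$, and the rates $r$ sum to at most $\rho R$. ∎

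## V. Scheduling Graphs of Small Width

In this section, $H$ is an undirected loopless multigraph.

**Definition 3 (Width).** An ordering of the edges of a graph has *width* at most $k$ if, for every prefix of the ordering, at most $k$ vertices are incident both with an edge in the prefix and with an edge outside it.

**Theorem 1.** *Suppose that $H$ has $m\ge2$ edges and an edge ordering of width at most $k$, where $k\ge 1$. Let $\boldsymbol x$ be a convex combination of perfect matchings of $H$. Then some infinite sequence of perfect matchings follows $\boldsymbol x$ with lag at most $11k^2\lceil\log m\rceil^2$ on every edge.*

### A. Clusters and states

Halve the ordered edge list repeatedly until single edges remain. This gives a binary tree of depth $d=\lceil\log m\rceil$. Its nodes are intervals of edges, which we call *clusters*.

The *boundary* $\partial C$ of a leaf cluster consists of the two ends of its edge. The boundary of any other cluster consists of the vertices incident with edges both inside and outside it. In both cases $|\partial C|\le2k$. The other vertices incident with $C$ form its *interior* $I_C$.

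A *local matching* of $C$ is a matching $M\subseteq C$ that covers $I_C$. Its *state* is the set of boundary vertices that it covers. The local matchings of the root are the perfect matchings of $H$, and all of them have the empty state.

Let $C$ have children $C_1$ and $C_2$. A pair $\beta=(b_1,b_2)$ with $b_i\subseteq\partial C_i$ is *compatible* if
$$b_1\cap b_2=\emptyset\quad\text{and}\quad b_1\cup b_2\supseteq(\partial C_1\cup\partial C_2)\setminus\partial C .$$
The local matchings of $C$ are exactly the unions of local matchings of $C_1$ and $C_2$ whose states form a compatible pair. We call this pair the *type* of the union. The type determines the state of the union, namely $a(\beta)=(b_1\cup b_2)\cap\partial C$.

### B. Few types suffice

Put $K=8k^2+2$.

**Lemma 2.** *Let $\mu$ be a probability distribution on the local matchings of a non-leaf cluster $C$. Let $\mathcal A$ be the set of states of positive probability. There is a distribution $\mu'$ with the same edge probabilities and the same state probabilities as $\mu$, under which at most $|\mathcal A|+K$ types have positive probability.*

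We use two classical facts.

- **(F1)** [17] Let $\mathsf A$ be a square matrix over a field, with a nonsingular principal submatrix $\mathsf A[S]$. Its principal pivot transform $\mathsf A^*$ satisfies $\det\mathsf A[S\triangle U]=\det\mathsf A[S]\det\mathsf A^*[U]$ for every index set $U$.
- **(F2)** [18, Ch. 13] In an integral domain that is a finitely generated $\mathbb C$-algebra, the number of strict inclusions in a chain of prime ideals is at most the transcendence degree over $\mathbb C$.

*Proof of Lemma 2.* Consider the local matchings of $C$ whose state lies in $\mathcal A$. Represent each by its edge incidence vector, followed by the unit vector of its state. These $0/1$ vectors are the vertices of a polytope $Q$. Let $\boldsymbol z_1\in Q$ be the mean of $\mu$. We must write $\boldsymbol z_1$ as a convex combination of vertices of few types.

*Step 1: removing one type at a time.* Given $\boldsymbol z_j$, let $F_j$ be the smallest face of $Q$ containing it. Let $\beta_j$ be the type of some vertex of $F_j$. Among all convex combinations of vertices that equal $\boldsymbol z_j$, choose one that puts the largest total weight on type $\beta_j$. If this weight is 1, stop. Otherwise, let $\boldsymbol z_{j+1}$ be the normalized remainder of the combination.

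We have $F_{j+1}\subseteq F_j$. Moreover, $F_{j+1}$ has no vertex of type $\beta_j$. Such a vertex would have positive weight in some representation of $\boldsymbol z_{j+1}$, contradicting maximality. The process therefore stops after some number $q$ of steps, and it represents $\boldsymbol z_1$ using only the types $\beta_1,\dots,\beta_q$. It remains to show that $q\le|\mathcal A|+K$.

*Step 2: a polynomial for each type.* Introduce a variable $X_e$ for each edge of $C$ and a variable $Z_a$ for each $a\in\mathcal A$. Let $\mathsf A_i$ be the skew-symmetric matrix on the vertices of $C_i$ whose $(u,v)$ entry, for $u<v$, is the sum of $X_e$ over the edges $e\in C_i$ joining $u$ and $v$. For $b\subseteq\partial C_i$, put
$$g_{i,b}=\operatorname{Pf}\mathsf A_i[I_{C_i}\cup b].$$
This Pfaffian is a signed sum of the monomials $\prod_{e\in M}X_e$, one for each local matching $M$ of $C_i$ with state $b$.

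For every compatible $\beta=(b_1,b_2)$ with $a(\beta)\in\mathcal A$, put
$$f_\beta=Z_{a(\beta)}\,g_{1,b_1}\,g_{2,b_2}.$$
The exponent vectors of the terms of $f_\beta$ are exactly the vertices of $Q$ of type $\beta$.

Fix $i$, choose $b_0$ with $g_{i,b_0}\ne0$, and apply (F1) with $S=I_{C_i}\cup b_0$. Since the square of a Pfaffian is the determinant,
$$g_{i,b}^2=\det\mathsf A_i[S]\,\det\mathsf A_i^*[b\triangle b_0].$$
Thus every $g_{i,b}$ is algebraic over the field generated by $\det\mathsf A_i[S]$ and the at most $4k^2$ entries of $\mathsf A_i^*[\partial C_i]$. The algebra generated by all the $f_\beta$ therefore has transcendence degree at most
$$|\mathcal A|+2(4k^2+1)=|\mathcal A|+K.\tag{1}$$

*Step 3: a prime ideal for each face.* For a nonempty face $F$ of $Q$, let $f_\beta^F$ be the sum of the terms of $f_\beta$ whose exponent vectors lie in $F$. Take a new variable $Y_\beta$ for each $\beta$, and let $\mathfrak p(F)$ be the kernel of the map
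$$\mathbb C[\boldsymbol Y]\to\mathbb C[\boldsymbol X,\boldsymbol Z],\qquad Y_\beta\mapsto f_\beta^F .$$
This ideal is prime. It contains $Y_\beta$ if and only if $F$ has no vertex of type $\beta$. Setting $\boldsymbol Z=\boldsymbol0$ shows that it lies in the maximal ideal $\mathfrak m$ generated by all the $Y_\beta$.

We claim that $F'\subseteq F$ implies $\mathfrak p(F)\subseteq\mathfrak p(F')$. There is an integer linear functional $\boldsymbol\omega$ that is zero on $F'$ and positive on all other vertices of $Q$. It needs no constant term, because the state coordinates sum to 1 on $Q$. Substitute
$$X_e\mapsto\zeta^{\omega_e}X_e,\qquad Z_a\mapsto\zeta^{\omega_a}Z_a .$$
Each $f_\beta^F$ becomes a polynomial in $\zeta$ with constant term $f_\beta^{F'}$. A polynomial relation among the $f_\beta^F$ survives this substitution. Setting $\zeta=0$ gives the same relation among the $f_\beta^{F'}$, which proves the claim.

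Consequently,
$$\mathfrak p(Q)\subseteq\mathfrak p(F_1)\subsetneq\mathfrak p(F_2)\subsetneq\dots\subsetneq\mathfrak p(F_q)\subsetneq\mathfrak m,$$
where $Y_{\beta_j}$ witnesses the $j$-th strict inclusion. The ring $\mathbb C[\boldsymbol Y]/\mathfrak p(Q)$ is the algebra generated by the $f_\beta$. By (F2) and (1), $q\le|\mathcal A|+K$. ∎

### C. Generating the schedule

Tijdeman [14] proved that, for every probability distribution $\pi$ on a finite alphabet, there is a sequence whose first $t$ terms contain each letter $\beta$ within one of $t\pi(\beta)$ times, for every $t$. We call such a sequence *balanced* for $\pi$.

**Algorithm 1: Following a point of the perfect matching polytope.**

1. Give the root a distribution on perfect matchings with mean $\boldsymbol x$.
2. Visit the non-leaf clusters from the top down. At each, replace its distribution by the one from Lemma 2, and give each child the restriction of that distribution to its edges.
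3. For every non-leaf cluster and every state $a$ of positive probability, fix a balanced sequence for the conditional distribution of the type given $a$.
4. In each slot, give the root the empty state. A non-leaf cluster that receives state $a$ reads the next type $(b_1,b_2)$ from its sequence for $a$, and passes $b_i$ to its $i$-th child. Activate the edge of every leaf that receives a nonempty state.

*Proof of Theorem 1.* All types used are compatible. By induction from the leaves, the active edges in each cluster form a local matching with the state that the cluster received. Each slot is therefore a perfect matching.

Lemma 2 preserves state probabilities, so the distributions of a parent and a child agree on the state of the child. It also preserves edge probabilities, so the leaf $e$ has a nonempty state with probability $x_e$. By induction, a cluster at depth $j$ has at most $1+jK$ states and at most $1+(j+1)K$ types of positive probability.

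Fix $t$ and a cluster $C$. Write $\pi$ for its state and type probabilities. Let $n_a$ and $n_\beta$ count the occurrences of state $a$ and type $\beta$ in the first $t$ slots, and put $D_C=\sum_a|n_a-t\pi(a)|$. Balance gives
$$\Bigl|n_\beta-\frac{\pi(\beta)}{\pi(a(\beta))}\,n_{a(\beta)}\Bigr|\le1 .$$
If $C$ has depth $j$, summing over its types yields
$$\sum_\beta|n_\beta-t\pi(\beta)|\le D_C+1+(j+1)K .$$
The state of a child is a function of the type, so the right-hand side also bounds $D_{C_1}$ and $D_{C_2}$. The root has $D_C=0$. Hence every leaf has
$$D_C\le\sum_{j=1}^d(1+jK)\le(K+1)d^2\le11k^2d^2,$$
and this bounds the lag of its edge. ∎

## VI. Joint Routing and Scheduling with Small Buffers

We now return to an arbitrary network, whose width may be large.

**Theorem 2.** *Consider any network of Sec. III, with one eNB and parameters $R$, $\Delta$ and $\rho$. Let $\boldsymbol h$ be feasible, let $0<\varepsilon<1$, and put $N=2R\rho\Delta W/\varepsilon$. There is a slotted schedule with throughput $(1-\varepsilon)\boldsymbol h$ and buffer size*
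$$O\bigl(\Delta R^6\rho^5\log^4N\bigr),$$
*where the implied constant is absolute.*

### A. Step (i): routing with least airtime

Let $\boldsymbol x$ be an optimal solution of the linear program
$$\text{minimize }\sum_{e}x_e\quad\text{subject to }\boldsymbol x\in P\text{ and }(c_ex_e)_e\text{ is a flow for }(1-\varepsilon)\boldsymbol h.\tag{2}$$
A link is *used* if $x_e>0$. A node is *busy* if $\sum_{e\in\delta(v)}x_e\ge1/4$. The *core* is the set of used links with at least one busy end. The other used links are *light*.

**Lemma 3.** *The core has an ordering of width at most $80R\rho^2J+1$, where*
$$J=1+\bigl\lfloor\log\bigl(\rho(1+RW/\varepsilon)\bigr)\bigr\rfloor .$$

*Proof.* *Step 1: placing the nodes on a line.* Let $p_v$ be optimal Lagrange multipliers for the flow equations of (2), and put $p_{\mathrm{eNB}}=0$. For a link $e=(u,v)$, define its *length* and *weight* by
$$\ell_e=p_v-p_u,\qquad w_e=c_e\ell_e-1 .$$
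By linear programming duality, $\boldsymbol x$ maximizes $\boldsymbol w^{\mathsf T}\boldsymbol x$ over $P$. In particular, every used link has $w_e\ge0$.

Let $\boldsymbol x^*\in P$ give a flow for $\boldsymbol h$. Then
$$\boldsymbol p^{\mathsf T}\boldsymbol h-\sum_ex_e^*=\boldsymbol w^{\mathsf T}\boldsymbol x^*\le\boldsymbol w^{\mathsf T}\boldsymbol x\le(1-\varepsilon)\boldsymbol p^{\mathsf T}\boldsymbol h .$$
Every link has an mmBS as an end, so $\sum_ex_e^*\le RW$. It follows that $\boldsymbol p^{\mathsf T}\boldsymbol h\le RW/\varepsilon$. A single stream on $e$ is a configuration, so $w_e\le\boldsymbol w^{\mathsf T}\boldsymbol x\le RW/\varepsilon$. Every used link therefore satisfies
$$1/\rho\le\ell_e\le1+RW/\varepsilon .\tag{3}$$

Regard a used link $(u,v)$ as the interval $(p_u,p_v)$. All lengths are positive, so the flow is acyclic. It splits into paths from the eNB, each of which crosses any point at most once. The eNB sends at most $R\rho$ in total. Hence, for every real $y$,
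$$\sum_{e=(u,v):\ p_u<y<p_v}c_ex_e\le R\rho .\tag{4}$$

*Step 2: anchoring the core links.* For a busy node $u$, let $r_u$ be the largest $r$ such that the used links at $u$ of length at least $r$ have total link time at least $1/4$. It lies in the range (3). We claim that every core link $e$ has a busy end $u$ with
$$\ell_e\le2\rho\,r_u .\tag{5}$$

If $w_e=0$, then $\ell_e\le1$, and any busy end will do.

Suppose that $w_e>0$. Write $\boldsymbol x$ as a convex combination of configurations, all of which have maximum weight. Each of them has a stream on a link $f$ that meets an end of $e$ and has $w_f\ge w_e/2$. Otherwise, we could remove at most one stream at each end of $e$, add a stream on $e$, and increase the weight.

These links $f$ thus have total link time at least 1, and at least $1/2$ of it is at one end $u$ of $e$. Each of them has
$$\ell_f=\frac{1+w_f}{c_f}\ge\frac{1+w_e}{2\rho}\ge\frac{\ell_e}{2\rho}.$$
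So $u$ is busy and (5) holds. For each core link, choose one such end as its *anchor*.

*Step 3: few anchors reach any point.* For real $y$, let
$$\mathcal X(y)=\{u\text{ busy}:\ |p_u-y|\le2\rho r_u\}.$$
Fix $r>0$, and suppose that $n$ nodes of $\mathcal X(y)$ have $r\le r_u<2r$. At each of them, the links of length at least $r$ carry flow at least $1/4$. Each such link overlaps the window $[y-5\rho r,\,y+5\rho r]$ in length at least $r$, and it is counted for at most two nodes. Integrating (4) over the window gives
$$\frac{nr}{8}\le10\rho r\cdot R\rho ,$$
so $n\le80R\rho^2$. By (3), $J$ ranges of the form $[r,2r)$ cover all the values $r_u$. Hence $|\mathcal X(y)|\le80R\rho^2J$.

*Step 4: the ordering.* Sort the nodes by $p$, breaking ties arbitrarily. List the core links in the order of their non-anchor ends. Consider a prefix whose last link has non-anchor end $v$. Let $u$ be a node with links both inside and outside the prefix.

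If $u$ is not busy, it is the non-anchor end of all its core links. These links are consecutive in the list, so $u=v$.

If $u$ is busy, then by (5) every core link at $u$ has its non-anchor end at a position within $2\rho r_u$ of $p_u$. The position $p_v$ lies between two such positions, so $u\in\mathcal X(p_v)$.

There are therefore at most $|\mathcal X(p_v)|+1$ such nodes. ∎

The single gateway enters through (4). The loss $\varepsilon$ enters only through the number of length scales in (3).

### B. Step (ii): scheduling

*Proof of Theorem 2.* We first schedule the core, assuming that it is nonempty. Apply the node expansion of [1]: replace each node $v$ of the core by $R_v$ copies, and each core link $(u,v)$ by all $R_uR_v$ edges between their copies. Take two disjoint copies of the resulting graph, and join corresponding vertices by edges called *rungs*. Call this graph $H$.

A configuration of the core lifts to a perfect matching of $H$. To obtain it, use the same matching in both copies and cover the remaining vertices by rungs. Conversely, the first copy of any perfect matching of $H$ gives a configuration. Thus the restriction of $\boldsymbol x$ to the core lifts to a convex combination of perfect matchings of $H$.

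Group the edges of $H$ by the link that they come from, and list the groups in the order of Lemma 3. Put the rungs of a node in the group of its first link. Suppose that a prefix ends in the group of $e$. A vertex with edges on both sides belongs to an end of $e$, or to a node with links both before and after $e$. Each node has at most $2R$ vertices in $H$, so the width is at most
$$k=2R(80R\rho^2J+3)=O(R^2\rho^2\log N).$$

The graph $H$ has $N^{O(1)}$ edges, and a link corresponds to at most $R^2$ edges of the first copy. By Theorem 1, some sequence of configurations follows $\boldsymbol x$ on every core link with an integer lag bound
$$\lambda=O(R^6\rho^4\log^4N).$$
If the core is empty, take $\lambda=0$.

We now insert the light links. Divide time into frames of $L=4\Delta(2\lambda+1)$ slots. In frame $i$, a light link $e$ requests $\lfloor iLx_e\rfloor-\lfloor(i-1)Lx_e\rfloor$ slots. At a node that is not busy, the core streams and light requests of one frame number at most
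$$\sum_{e\in\delta(v)}(Lx_e+2\lambda+1)<\frac L4+\frac L4=\frac L2 .$$
Neither end of a light link is busy. We can therefore place the requests one at a time, each in a slot in which both of its ends are still idle.

A light link then has lag at most $Lx_e+1$. At every node, the lags sum to at most $\Delta\lambda+L/4+\Delta=O(\Delta(\lambda+1))$. Lemma 1 completes the proof. ∎

The vector $\boldsymbol h$ was arbitrary. Taking the throughput vector of an MTFS solution preserves both the max-min throughput and the network throughput within the factor $1-\varepsilon$.

## VII. A Lower Bound and a Tight Case

### A. Logarithmic buffers are necessary

The *discrepancy* of $m$ points in $[0,1)$ is the supremum, over $\alpha\in[0,1]$, of the absolute difference between $m\alpha$ and the number of points below $\alpha$. Schmidt's theorem [16] states that every sequence of $m$ points has an initial segment of discrepancy at least $\gamma_0\log m$, where $\gamma_0>0$ is an absolute constant.

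**Theorem 3.** *There is an absolute constant $\gamma>0$ such that the following holds whenever $\Lambda=\min(W,1/\varepsilon)$ is sufficiently large. There is a line network with $W$ mmBSs, one RF chain per node and capacities in $[1,3]$, in which every slotted schedule that gives each mmBS throughput at least $(1-\varepsilon)\theta^*$ has buffer size at least $\gamma\log\Lambda$.*

*Proof.* *The network.* Let $n=\lfloor\sqrt\Lambda/4\rfloor$. The eNB is node 0, and link $i$ goes from node $i-1$ to node $i$. For $j=0,\dots,n$, put
$$x_{2j+2}=\frac13+\frac j{3n},\qquad x_{2j+1}=1-x_{2j+2}.$$
For $i\le2n+2$, choose $c_i$ so that $c_ix_i=(W-i+1)/W$. For larger $i$, put $c_i=3$ and define $x_i\le1/3$ by the same equation. Since $2n+2\le W/3$, all capacities lie in $[1,3]$.

Adjacent link times sum to at most 1 and the line is bipartite, so $\boldsymbol x\in P$. The sum is exactly 1 at the nodes $2j+1$ for $0\le j\le n$, which we call *tight*. Hence $\theta^*=1/W$.

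*A window without idle slots.* Consider a schedule with the stated throughput and buffer size $B$. Let $f_i(t)$ be the amount sent on link $i$ in slot $t$. The *defect* of the tight node $2j+1$ in slot $t$ is the sum of two nonnegative terms:

- its unused time, $1-f_{2j+1}(t)/c_{2j+1}-f_{2j+2}(t)/c_{2j+2}$;
- the amount of its own data that it receives.

In the long run, link $i$ carries at least $(1-\varepsilon)c_ix_i$ per slot. The first term therefore averages at most $\varepsilon$. The second averages at most
$$c_{2j+1}\bigl(1-(1-\varepsilon)x_{2j+2}\bigr)-(1-\varepsilon)c_{2j+2}x_{2j+2}\le\frac1W+3\varepsilon .$$
The total defect per slot thus averages at most $5(n+1)/\Lambda<1/n$. So some window of $n$ consecutive slots has total defect less than 1.

In every slot of this window, each tight node has exactly one active link. If link $2j$ is active, where $1\le j\le n$, then link $2j+1$ is inactive, and so link $2j+2$ is active. The active links among $2,4,\dots,2n+2$ therefore always form a suffix of this list.

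*Small buffers force small lag.* Let $A_j(t)$ count the activations of link $2j+2$ in the first $t$ slots of the window. The buffer of node $2j+1$ changes by at most $B$, and its defect is less than 1. Hence
$$\bigl|c_{2j+1}(t-A_j(t))-c_{2j+2}A_j(t)\bigr|\le B+3 .$$
The expression inside the absolute value equals
$$(c_{2j+1}+c_{2j+2})\bigl(tx_{2j+2}-A_j(t)\bigr)+t/W .$$
With $b=(B+4)/2$, we obtain
$$|A_j(t)-tx_{2j+2}|\le b\qquad(0\le j\le n,\ 0\le t\le n).\tag{6}$$

*A sequence of points.* Take, in time order, the slots of the window in which link 2 is inactive and link $2n+2$ is active. To each, assign the point $(j-1)/n$, where $j$ is the least index for which link $2j+2$ is active.

The first $t$ slots contribute $A_j(t)-A_0(t)$ points below $j/n$. By (6), this number is within $2b$ of $tj/(3n)$. In particular, the total number $m$ of their points is within $2b$ of $t/3$. So the number below $j/n$ is within $4b$ of $mj/n$.

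All points are multiples of $1/n$ and $m\le n$, so every initial segment has discrepancy at most $4b+1$. The whole sequence has at least $n/3-2b$ points. Either $b\ge n/12$, or Schmidt's theorem gives $4b+1\ge\gamma_0\log(n/6)$. In both cases $B=\Omega(\log\Lambda)$. ∎

### B. Bipartite networks and even RF chain numbers

**Theorem 4.** *Suppose that $G$ is bipartite or that every $R_v$ is even. For every feasible $\boldsymbol h$ and every $0<\varepsilon<1$, some slotted schedule has throughput $(1-\varepsilon)\boldsymbol h$ and buffer size at most $2\rho\bigl(R+2\Delta\lceil\log(\Delta/\varepsilon)\rceil\bigr)$.*

*Proof.* Let $\boldsymbol x\in P$ give a flow for $\boldsymbol h$. Put $q=\lceil\log(\Delta/\varepsilon)\rceil$ and $T=2^q$. Replace each link $e$ by $y_e=\lceil(1-\varepsilon)Tx_e\rceil$ parallel edges. Node $v$ then has degree at most $(1-\varepsilon)TR_v+\Delta\le TR_v$.

Suppose first that the multigraph is bipartite. Split its edges into two halves as follows. Pair the edges of each link as far as possible, and give one edge of each pair to each half. Then pair the remaining edges at each node as far as possible. These pairings form open trails and closed trails of even length, whose edges we assign alternately. The edges of every link, and the edges at every node, are now split to within one.

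After $q$ levels of splitting we have $T$ configurations. Repeat them periodically, in the order of the recursion. A block of $2^j$ slots of the recursion contains $\lfloor2^jy_e/T\rfloor$ or $\lceil2^jy_e/T\rceil$ streams of $e$. A prefix of the period is a union of at most $q$ blocks. The sequence therefore follows $\boldsymbol y/T$ with lag at most $q$.

If every $R_v$ is even, first orient the multigraph so that in-degree and out-degree differ by at most one at each node. Split $v$ into an incoming and an outgoing copy, with $R_v/2$ RF chains each. The resulting multigraph is bipartite, and each copy has degree at most $TR_v/2$. Every link has become at most two links, so its lag is at most $2q$.

In both cases, apply Lemma 1 with link times $\boldsymbol y/T$ and the flow $\varphi_e=(1-\varepsilon)c_ex_e$. ∎

For fixed $R$, $\Delta\ge2$ and $\rho\ge3$, Theorems 3 and 4 show that the worst-case buffer size of bipartite networks with $W\ge1/\varepsilon$ is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.

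## VIII. Conclusions

Consider an interference-free backhaul network with one gateway and bounded degree, RF chain numbers and capacity ratio. On every topology, the optimum of the matching linear program can be approached with equal slots and buffers polylogarithmic in $W/\varepsilon$. Constant buffers do not suffice, even on a line. The proof uses routing and scheduling together: minimizing airtime gives the busy links small width, and small width allows very regular sequences of matchings.

The results are asymptotic. The constants in Theorem 2 are large, and we have not analyzed the running time of its construction. The gap between $\log W$ and $\log^4W$ for general topologies remains open. We also do not know whether Theorem 1 holds with polylogarithmic lag for all graphs. That would extend Theorem 2 to any number of gateways.
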